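\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remk}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\col}{\mathcal{M}}

\title{A short proof of the bounds for the maximum likelihood degree
of linear mixed models with two variance components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Grz\k{a}dziel's upper bounds for the
maximum likelihood degree and the REML degree of a normal linear mixed model with
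two variance components, and hence of his theorem on the conjecture of Gross,
Drton and Petrovi\'c. Both bounds are read off from the denominator of one rational
function of the variance ratio and from its behaviour at infinity. The same
function also yields the exact values of the two degrees.
\end{abstract}

\tableofcontents

\section{Introduction}

When the likelihood equations of a statistical model are rational, the number of
their complex solutions is the same for all data outside a null set. This number,
the maximum likelihood (ML) degree \cite{CHKS06,HKS05}, tells how hard it is to fit
the model by algebraic methods. Its counterpart for restricted maximum likelihood
is called the REML degree.

Gross, Drton and Petrovi\'c \cite{GDP12} determined both degrees for the one-way
layout with a constant mean. For $q$ groups and any mean space containing the
constants, they conjectured the upper bounds $3q-3$ and $2q-3$. Grz\k{a}dziel
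\cite{Grz16} confirmed this for models in which the estimates exist almost surely.
He deduced it from the bounds $2d+d_0-4$ and $2d-3$ for a general model with two
variance components \cite[Theorems 3.2 and 4.2]{Grz16}, where $d$ and $d_0$ count
the distinct eigenvalues of two matrices defined below. His proof takes a reduced
form of the likelihood equations from \cite{GSTU02} and writes it in the variable
$\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. The degree bounds and the non-vanishing of
the resulting polynomials come from two theorems of \cite{Grz14}, one for ML and
one for REML. A probabilistic lemma then excludes solutions with
$\sigma_1^2+\sigma_2^2=0$.

The zero-mean case, to which REML belongs, was later studied as a two-dimensional
linear covariance model. The value $2d-3$ was obtained from B\'ezout's theorem and
intersection multiplicities in \cite{CMR20}, for generic models, and in
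\cite[Corollary 4.4]{FMS20}. It is also a special case of the matroid formula of
\cite{EFSS20}. These results do not include fixed effects.

The proof in this note uses the spectral theorem and the fact that a non-zero
polynomial has no more roots than its degree. We work with the ratio
$\theta=\sigma_1^2/\sigma_2^2$. It is finite at every complex solution, so there
are no exceptional solutions to exclude. One limit, as $\theta\to\infty$, shows that
the relevant polynomial is non-zero and gives its degree. The outcome is the bound
$2d+d_0-4-c$, where $c$ counts the positive eigenvalues shared by the two matrices,
and the REML bound is a special case of it. A supplementary argument, on which the
bounds do not depend, shows that equality holds. For general fixed effects this
formula appears to be new.

The devices we use are known. Eliminating the scale in favour of $\theta$ goes back
at least to Hartley and Rao \cite{HR67}. It is also the first step in \cite{GDP12},
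where common factors of a numerator and a denominator are then found by expanding
multiple sums. We avoid that computation by diagonalizing the covariance matrix of
the residuals, as in \cite{OSB76,GSTU02,Grz16}. For real parameters, the resulting
spectral form of the profile likelihood was used for testing in \cite{CR04} and for
numerical maximization in \cite{Kang08}. Our contribution is to observe that in this
form the complex solutions can be counted by inspection.

Section~\ref{sec:model} sets up the model. The main argument occupies the first half
of Section~\ref{sec:ML}. It is applied to REML in Section~\ref{sec:REML} and to the
one-way layout in Section~\ref{sec:oneway}, and Section~\ref{sec:conclusion}
concludes.

We write $A'$, $|A|$ and $\col(A)$ for the transpose, determinant and column space
of a matrix $A$. Transposition never involves complex conjugation. The identity
matrix is $I_n$, the vector of ones is $\mathbf 1_n$, and a dot denotes
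differentiation with respect to $\theta$.

\section{The model with two variance components}\label{sec:model}

Let $Y$ be a normal random vector in $\mathbb R^n$ with
\begin{equation}\label{model}
E(Y)=X\beta,\qquad \operatorname{Cov}(Y)=\Sigma=\sigma_1^2V+\sigma_2^2I_n .
\end{equation}
Here $X$ is an $n\times p$ matrix of rank $p<n$, and $V$ is a symmetric non-negative
definite matrix of rank $k$, with $0<k<n$. The parameters are $\beta$ and
$s=(\sigma_1^2,\sigma_2^2)'$. We allow $p=0$, which means that the mean is zero and
$\beta$ is absent.

For an observation $y\in\mathbb R^n$, put $u=\Sigma^{-1}(y-X\beta)$. Differentiating
$-\log|\Sigma|-(y-X\beta)'\Sigma^{-1}(y-X\beta)$ in $\beta$, $\sigma_1^2$ and
$\sigma_2^2$ gives the ML equations
\begin{equation}\label{eq:ML}
X'u=0,\qquad u'Vu=\tr(\Sigma^{-1}V),\qquad u'u=\tr(\Sigma^{-1}).
\end{equation}
A \emph{complex solution} is a point $(\beta,s)\in\mathbb C^p\times\mathbb C^2$ at
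which $\Sigma$ is invertible and \eqref{eq:ML} holds. The ML degree is the number of
complex solutions for almost all $y$.

Let the rows of $B$ form an orthonormal basis of $\col(X)^\perp$, with $B=I_n$ if
$p=0$. Over both $\mathbb R$ and $\mathbb C$ we have
\[
BB'=I_{n-p},\qquad \ker B=\col(X),\qquad \ker X'=\col(B').
\]
The REML degree of \eqref{model} is the ML degree of the model for $BY$, which has
mean zero and covariance matrix $\sigma_1^2BVB'+\sigma_2^2I_{n-p}$.

The hypothesis of the ML bound in \cite{Grz16} is
\begin{equation}\label{cond}
\col([X,V])\ne\mathbb R^n ,
\end{equation}
and that of the REML bound is $\col(MV)\neq\col(M)$, where $M=B'B$ is the orthogonal
projector onto $\col(X)^\perp$. Each of them says that $V$ annihilates a non-zero
vector of $\col(X)^\perp$. As $V$ is non-negative definite, this means that $BVB'$
is singular. We assume \eqref{cond} from now on.

Let $\alpha_1>\dots>\alpha_{d_0}=0$ be the distinct eigenvalues of $V$, with
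multiplicities $k_1,\dots,k_{d_0}$. Let $m_1>\dots>m_d=0$ be those of $BVB'$, and let
$E_1,\dots,E_d$ be the orthogonal projectors onto its eigenspaces. Denote by $c$ the
number of distinct positive eigenvalues common to the two matrices. Finally, put
$z=By$ and $t_i=z'E_iz$. The condition
\begin{equation}\label{generic}
t_i>0,\qquad i=1,\dots,d,
\end{equation}
fails only on the proper subspaces $\ker(E_iB)$ of $\mathbb R^n$, so it holds for
almost all $y$.

\section{The ML degree}\label{sec:ML}

Define the rational functions
\[
F(\theta)=\sum_{i=1}^{d}\frac{t_i}{1+m_i\theta},\qquad
G(\theta)=\sum_{j=1}^{d_0-1}\frac{k_j\alpha_j}{1+\alpha_j\theta},\qquad
H=n\dot F+FG .
\]
Let $\Lambda=\{m_1,\dots,m_{d-1}\}\cup\{\alpha_1,\dots,\alpha_{d_0-1}\}$, a set with
$d+d_0-2-c$ elements, and let
\begin{equation}\label{eq:Q}
Q(\theta)=\prod_{i=1}^{d-1}(1+m_i\theta)\prod_{\lambda\in\Lambda}(1+\lambda\theta).
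\end{equation}
We first reduce the ML equations to the single equation $H=0$.

\begin{lem}\label{lem}
If $y$ satisfies \eqref{generic}, then $(\beta,s)\mapsto\theta=\sigma_1^2/\sigma_2^2$
is a bijection from the complex solutions of \eqref{eq:ML} onto the set of
$\theta\in\mathbb C$ with $Q(\theta)\ne0$, $F(\theta)\ne0$ and $H(\theta)=0$.
\end{lem}

\begin{proof}
Since $V$ is singular, $\omega:=\sigma_2^2$ is an eigenvalue of $\Sigma$. Hence,
whenever $\Sigma$ is invertible, we have $\omega\neq0$, $\Sigma=\omega(I_n+\theta V)$,
$1+\alpha_j\theta\ne0$ for all $j$, and $\tr(\Sigma^{-1}V)=G(\theta)/\omega$. The
third equation in \eqref{eq:ML} may then be replaced by $\sigma_1^2$ times the second
plus $\sigma_2^2$ times the third, which is $u'\Sigma u=n$.

Take a solution. The first equation says that $u=B'w$ for some $w$. Thus
$z=B(y-X\beta)=B\Sigma B'w$, that is, $E_iz=\omega(1+m_i\theta)E_iw$ for all $i$.
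Since $E_iz\ne0$, no factor $1+m_i\theta$ vanishes. Therefore $Q(\theta)\neq0$ and
\begin{equation}\label{eq:u}
u=B'w,\qquad w=\frac1\omega\sum_{i=1}^d\frac{E_iz}{1+m_i\theta}.
\end{equation}
This gives $u'\Sigma u=w'z=F(\theta)/\omega$ and
$u'Vu=w'BVB'w=-\dot F(\theta)/\omega^2$, so the other two equations read
\begin{equation}\label{eq:two}
F(\theta)=n\omega,\qquad -\dot F(\theta)=\omega G(\theta).
\end{equation}
Consequently $F(\theta)\ne0$ and $H(\theta)=0$. Moreover, $\theta$ determines
$\omega$ by \eqref{eq:two}, then $u$ by \eqref{eq:u}, and then $\beta$ by
$X\beta=y-\Sigma u$.

Conversely, for $\theta$ in the stated set, put $\omega=F(\theta)/n$ and
$s=(\theta\omega,\omega)'$, and define $u$ by \eqref{eq:u}. Then $\Sigma$ is
invertible and $B(y-\Sigma u)=0$, so $y-\Sigma u=X\beta$ for some $\beta$. As $X'u=0$
and \eqref{eq:two} holds, $(\beta,s)$ is a solution.
\end{proof}

It remains to count the zeros of $H$.

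\begin{thm}\label{thm:ML}
Let the model \eqref{model} satisfy \eqref{cond}. For every $y$ satisfying
\eqref{generic}, the ML equations have at most $2d+d_0-4-c$ complex solutions. In
particular, the ML degree is at most $2d+d_0-4$.
\end{thm}

\begin{proof}
The first product in \eqref{eq:Q} clears the denominators of $F$, the second clears
those of $G$, and together they clear the denominators $(1+m_i\theta)^2$ of $\dot F$.
So $P:=QH$ is a polynomial. As $\theta\to\infty$, we have $F\to t_d$, $\theta G\to k$
and $\theta\dot F\to0$, whence
\[
\frac{\theta P(\theta)}{Q(\theta)}=\theta H(\theta)\longrightarrow k\,t_d\neq0 .
\]
Thus $P$ is non-zero and $\deg P=\deg Q-1=2d+d_0-4-c$. By Lemma~\ref{lem}, distinct
solutions give distinct roots of $P$.
\end{proof}

This completes the proof of \cite[Theorem 3.2]{Grz16}. The following supplement is
not needed for any of the upper bounds. Its proof is an elementary instance of the
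usual argument with a pencil of equations; compare \cite[Lemma 3.3]{EFSS20}.

\begin{prop}\label{prop:exact}
Under \eqref{cond}, the ML degree of the model \eqref{model} equals $2d+d_0-4-c$.
\end{prop}

\begin{proof}
Fix $t_1,\dots,t_{d-1}>0$ and let $t=t_d>0$ vary. Then $F=t+F_0$ and $H=tG+H_0$,
where $F_0$ and $H_0$ do not depend on $t$. We show that each of the three statements
below fails for only finitely many $t$. Recall that a rational function has finitely
many critical values.

(i) \emph{$P$ and $Q$ have no common root.} At the double root $-1/m_i$ of $Q$, the
function $(1+m_i\theta)^2H$ tends to $-(n-r)m_it_i\ne0$, where
$r=\dim\ker(V-m_iI_n)<n$. Every other root of $Q$ is simple and has the form
$-1/\alpha_j$. There $(1+\alpha_j\theta)H$ tends to $k_j\alpha_jF(-1/\alpha_j)$, which
vanishes for at most one $t$.

(ii) \emph{$H$ and $F$ have no common zero with $Q\neq0$.} At such a point
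$\dot F=0$, so $-t$ would be a critical value of $F_0$.

(iii) \emph{$H$ has no multiple zero with $Q\ne0$.} Let $\theta$ be such a zero. If
$G(\theta)\neq0$, then $-t$ is a critical value of $H_0/G$. Otherwise $\theta$ is one
of the zeros of $G$. These are simple, because the numerator of $G$ has degree $d_0-2$
and $G$ changes sign in each of the $d_0-2$ intervals between consecutive poles. Hence
$t=-\dot H_0(\theta)/\dot G(\theta)$, which leaves finitely many values of $t$.

So, for fixed non-zero $E_1z,\dots,E_{d-1}z$, the exceptional vectors $E_dz$ lie on
finitely many spheres in $\col(E_d)$. By Fubini's theorem, (i)--(iii) hold for almost
all $y$. For these $y$ the roots of $P$ are simple, and each of them gives a solution
by Lemma~\ref{lem}.
\end{proof}

\section{The REML degree}\label{sec:REML}

If $d=1$, that is, $BVB'=0$, the restricted likelihood does not involve $\sigma_1^2$.
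Its critical points then fill a line, and the REML degree is not defined. Statements
about this degree therefore presuppose $d\ge2$. The same restriction is implicit in
\cite[Section 4]{Grz16}, where $t_i>0$ is required for some $i<d$.

\begin{thm}\label{thm:REML}
Let the model \eqref{model} satisfy \eqref{cond}, with $d\ge2$. Then its REML degree
is at most $2d-3$.
\end{thm}

\begin{proof}
The model for $BY$ has the form \eqref{model}, with no fixed effects and with the
non-zero singular matrix $BVB'$ in place of $V$. It therefore satisfies \eqref{cond}.
Both of its lists of eigenvalues are $m_1,\dots,m_d$, so Theorem~\ref{thm:ML} applies
with $d_0=d$ and $c=d-1$. It gives the bound $2d+d-4-(d-1)=2d-3$.
\end{proof}

This is \cite[Theorem 4.2]{Grz16}. The same substitution in
Proposition~\ref{prop:exact} shows that the REML degree equals $2d-3$, in agreement
with \cite[Corollary 4.4]{FMS20}.

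\section{The one-way layout with a general mean}\label{sec:oneway}

Divide the $n$ observations into $q\ge2$ groups of sizes $n_1,\dots,n_q$, and let $Z$
be the $n\times q$ matrix whose columns are the indicators of the groups. Conjecture~1
of \cite{GDP12} concerns the model \eqref{model} with $V=ZZ'$ and
$\mathbf 1_n\in\col(X)$. The rank count used in \cite{Grz16} now gives Theorem~5.1 of
that paper.

\begin{thm}\label{thm:oneway}
Suppose that $V=ZZ'$, $\mathbf 1_n\in\col(X)$ and \eqref{cond} holds. Then:
\begin{enumerate}[(a)]
\item the ML degree is at most $3q-3$;
\item the REML degree, whenever it is defined, is at most $2q-3$.
\end{enumerate}
\end{thm}

\begin{proof}
From $\rank V=q$ we get $d_0\le q+1$. Since $BZ\mathbf 1_q=B\mathbf 1_n=0$, we have
$\rank(BVB')=\rank(BZ)\le q-1$, and so $d\le q$. Apply Theorems~\ref{thm:ML}
and~\ref{thm:REML}.
\end{proof}

\begin{remk}
Proposition~\ref{prop:exact} also recovers the formulas of \cite[Theorem 1]{GDP12}.
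Let $X=\mathbf 1_n$ and $n>q$. Suppose that there are $a$ distinct group sizes, $b$ of
which occur more than once. The positive eigenvalues of $BVB'$ are those of
$Z'MZ=\diag(v)-vv'/n$, where $v=(n_1,\dots,n_q)'$, and
\[
|Z'MZ-\lambda I_q|=\Bigl(1-\frac1n\sum_{i=1}^q\frac{n_i^2}{n_i-\lambda}\Bigr)
\prod_{i=1}^q(n_i-\lambda).
\]
A size occurring $r$ times is a root of multiplicity $r-1$. The other $a$ roots are
$0$ and one point strictly between each pair of consecutive sizes. Thus $d=a+b$,
$d_0=a+1$ and $c=b$. The ML degree is $3a+b-3$ and the REML degree is $2a+2b-3$.
\end{remk}

\section{Conclusion}\label{sec:conclusion}

The ML and REML bounds have a common source: the function $n\dot F+FG$ has denominator
dividing $Q$ and a simple zero at infinity. They hold for all data satisfying the
explicit condition \eqref{generic}. The proof also supplies the polynomial needed for
the algebraic approach to estimation taken in \cite{GDP12,Grz16}. Since $F$ and $Q$
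are positive on $[0,\infty)$, the critical points of the likelihood with
$\sigma_1^2\ge0$ and $\sigma_2^2>0$ correspond exactly to the non-negative roots
$\theta$ of $P$, through $\sigma_2^2=F(\theta)/n$ and $\sigma_1^2=\theta\sigma_2^2$.

\begin{thebibliography}{99}

\bibitem{CHKS06}
\textsc{Catanese, F., Ho\c{s}ten, S., Khetan, A.} and \textsc{Sturmfels, B.} (2006).
The maximum likelihood degree. \textit{Amer. J. Math.} \textbf{128} 671--697.

\bibitem{CMR20}
\textsc{Coons, J.~I., Marigliano, O.} and \textsc{Ruddy, M.} (2020).
Maximum likelihood degree of the two-dimensional linear Gaussian covariance model.
\textit{Algebr. Stat.} \textbf{11} 107--123.

\bibitem{CR04}
\textsc{Crainiceanu, C.~M.} and \textsc{Ruppert, D.} (2004).
Likelihood ratio tests in linear mixed models with one variance component.
\textit{J. R. Stat. Soc. Ser. B} \textbf{66} 165--185.

\bibitem{EFSS20}
\textsc{Eur, C., Fife, T., Samper, J.~A.} and \textsc{Seynnaeve, T.} (2020).
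Reciprocal maximum likelihood degrees of diagonal linear concentration models.
arXiv:2011.14182.

\bibitem{FMS20}
\textsc{Fevola, C., Mandelshtam, Y.} and \textsc{Sturmfels, B.} (2020).
Pencils of quadrics: old and new. arXiv:2009.04334.

\bibitem{GSTU02}
\textsc{Gnot, S., Stemann, D., Trenkler, G.} and \textsc{Urba\'nska-Motyka, A.} (2002).
Maximum likelihood estimation in mixed normal models with two variance components.
\textit{Statistics} \textbf{36} 283--302.

\bibitem{GDP12}
\textsc{Gross, E., Drton, M.} and \textsc{Petrovi\'c, S.} (2012).
Maximum likelihood degree of variance component models.
\textit{Electron. J. Stat.} \textbf{6} 993--1016.

\bibitem{Grz14}
\textsc{Grz\k{a}dziel, M.} (2014).
On maximum likelihood estimation in mixed normal models with two variance components.
\textit{Discuss. Math. Probab. Stat.} \textbf{34} 187--197.

\bibitem{Grz16}
\textsc{Grz\k{a}dziel, M.} (2016).
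On the maximum likelihood degree of linear mixed models with two variance components.
arXiv:1608.08789.

\bibitem{HR67}
\textsc{Hartley, H.~O.} and \textsc{Rao, J.~N.~K.} (1967).
Maximum-likelihood estimation for the mixed analysis of variance model.
\textit{Biometrika} \textbf{54} 93--108.

\bibitem{HKS05}
\textsc{Ho\c{s}ten, S., Khetan, A.} and \textsc{Sturmfels, B.} (2005).
Solving the likelihood equations. \textit{Found. Comput. Math.} \textbf{5} 389--407.

\bibitem{Kang08}
\textsc{Kang, H.~M., Zaitlen, N.~A., Wade, C.~M., Kirby, A., Heckerman, D.,
Daly, M.~J.} and \textsc{Eskin, E.} (2008).
Efficient control of population structure in model organism association mapping.
\textit{Genetics} \textbf{178} 1709--1723.

\bibitem{OSB76}
\textsc{Olsen, A., Seely, J.} and \textsc{Birkes, D.} (1976).
Invariant quadratic unbiased estimation for two variance components.
\textit{Ann. Statist.} \textbf{4} 878--890.

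\end{thebibliography}
\end{document}
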